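\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\hN}{\hat N}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Csep}{C_{\mathrm{sep}}}
\newcommand{\CW}{C_{\mathrm W}}

\begin{document}

\title{Entangled Codewords Enable Data Transmission against a Bosonic Jammer with Short-Range Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jammer that can imitate the sender blocks every code that does not use shared randomness. We determine how far entanglement between channel uses prevents this on a beam splitter. Sender and jammer have $E$ and $P$ photons per mode, with both limits imposed in probability on the whole block of $n$ uses, and the receiver may use any measurement. The jammer does not observe the transmission. It may send arbitrary quantum states, entangled only within intervals of $o(n/\log n)$ uses. On the balanced beam splitter, communication without shared randomness is possible exactly when $P<E$ for separable codewords, when $P<E+\frac12$ for codewords with nonnegative Wigner function, and when $P<E+1$ for general codewords. Below its threshold, each class achieves the full randomness-assisted capacity. We obtain the last two thresholds for every transmissivity and show that Gaussian noise at the receiver does not change them.
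\end{abstract}

\begin{IEEEkeywords}
Arbitrarily varying channel, beam splitter, entangled codewords, entanglement witness, symmetrizability
\end{IEEEkeywords}

\section{Introduction}
An Arbitrarily Varying Channel (AVC) \cite{bbt} describes a link whose noise is chosen by an adversary. It has a capacity $\bar C$ for users who share secret random bits, and a capacity $C$ for users who do not. The latter vanishes when the jammer can pose as a second sender, a property called \emph{symmetrizability} \cite{ericson,cn88}. On the classical Gaussian AVC, power decides the matter: $C=\bar C$ if the sender is stronger than the jammer, and $C=0$ otherwise \cite{cn91}. For quantum inputs, the criterion of \cite{abbn} involves blocks of every length, which leaves room for entanglement between channel uses to play a role.

In the optical version of the Gaussian AVC, sender and jammer feed the two ports of a beam splitter. A coding theorem with shared randomness was given for semi-classical jammers in \cite{ns25}. Seitz and N\"otzel \cite{sn26} recently showed that $\bar C$ equals the thermal-loss capacity for arbitrary quantum jammers whose energy is bounded in probability.

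The case without shared randomness was taken up by N\"otzel and Seitz \cite{source}. They consider a $50:50$ beam splitter and a receiver who keeps the sign of a homodyne measurement. Sender and jammer each have three letters of energy $\alpha^2$, namely two coherent states and a thermal state, and this AVC is symmetrizable. Their Theorem~1 states that $C=\bar C>0$ once the sender's thermal state is half of a Two-Mode Squeezed Vacuum (TMSV) state whose other half he measures. A companion paper \cite{ns26} treats displaced thermal jammers with an energy limit per symbol, and points out that classically correlated light serves equally well.

In these protocols the transmitted modes are in a separable state. A jammer with the sender's equipment and total energy can run the same protocol and block the link. We therefore ask: \emph{Can entangled codewords succeed where all separable codewords fail, and exactly how much jamming power can they withstand?}

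We answer this for the channel
\begin{align}\label{eq:channel}
\hat b=\sqrt\eta\,\hat a+\sqrt{\eta'}\,\hat c+z,\qquad \eta':=1-\eta,
\end{align}
where $\hat a$ is the sender's mode, $\hat c$ is the jammer's mode, and $z$ is circular complex Gaussian noise of variance $N_0\ge0$. The sender has $E$ photons per mode and the jammer has $P$, counted over the block of $n$ uses. The jammer may send any states, provided that its entanglement extends only over intervals of $o(n/\log n)$ uses. The receiver may use any measurement. We prove
\begin{align}\label{eq:intro}
C=\begin{cases}\bar C,&\eta'P<\eta(E+1),\\ 0,&\text{otherwise,}\end{cases}
\end{align}
while separable codewords already fail for $\eta'P\ge\eta E+\max\{2\eta-1,0\}$. For every $\eta\in(0,1)$ there is thus an interval of jamming powers in which entanglement is necessary for communication and yields the full capacity $\bar C$. The parameters $\eta=\frac12$ and $E=P=\alpha^2$ of \cite{source} lie in this interval.

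The code works as follows. The sender draws a private key. It selects a codebook, a sparse set of positions at which he is silent, and a sparser set at which he sends entangled probes. The receiver tests every possible key. A false key can pass the test of its silent positions only if the jammer is quiet there, since the true signal already supplies $\eta E$ photons per mode. In that case some of the true probes also meet little jamming noise, and their entanglement can be detected. The jammer cannot forge this entanglement. Energy tests on message-dependent positions have been used for authentication over classical Gaussian channels \cite{sangwan,graves}. To our knowledge, their combination with entanglement tests and the resulting separation are new.

Section~\ref{sec:prelim} defines the model and collects the optical facts we need. Section~\ref{sec:procedure} constructs the probes, and Section~\ref{sec:main} states and proves the main result. The Appendix extends the three-letter theorem of \cite{source} to all transmissivities and all jammer alphabets of bounded energy.

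\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural, $g(x)=(x+1)\log(x+1)-x\log x$, and $x_+=\max\{x,0\}$. We fix $\eta\in(0,1)$ and put
\begin{align}
\lambda:=\eta/\eta',\qquad Q:=\eta'P+N_0 .
\end{align}
The thermal state with mean photon number $a$ is $S_a$, so $S_0$ is the vacuum. Tensor powers of $S_a$ and of single-mode channels are often left implicit. The total photon number of the modes under consideration is $\hN$, and $\one[\hN\le x]$ is a spectral projector. A multimode state is \emph{separable} if it is a mixture, possibly continuous, of products of single-mode states.

\subsection{Arbitrarily Varying Channels}\label{sec:model}
Let $\cB(\rho\otimes\sigma)$ be the output of the beam splitter for sender state $\rho$ and jammer state $\sigma$. Let $\cG$ add the noise $z$ independently to each mode. Then \eqref{eq:channel} is the channel $\cN=\cG\circ\cB$.

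A sequence of $n$-mode states $\rho_n$ has \emph{energy at most $E$} if
\begin{align}\label{eq:energy}
\tr\rho_n\one[\hN>n(E+\epsilon)]\to0\quad\text{for all }\epsilon>0 .
\end{align}
This is the constraint placed on the jammer in \cite{sn26}, where it is also shown that a bound on the jammer's mean energy alone leaves no positive capacity.

A \emph{jamming strategy} is a sequence $(\sigma_n)$ of energy at most $P$ with the following property. For some $L_n=o(n/\log n)$, each $\sigma_n$ is a mixture of states that factorize over a partition of $\{1,\dots,n\}$ into intervals of length at most $L_n$. The partition may vary within the mixture, and the state on each interval is arbitrary. Separable states correspond to $L_n=1$. The strategy may depend on the code.

A code consists of $n$-mode states $\rho_1,\dots,\rho_M$ and a POVM $(D_m)$. Mixed codewords are allowed, but there is no shared randomness. The average error is
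\begin{align}
P_e(\sigma)=1-\frac1M\sum_{m=1}^M\tr D_m\cN(\rho_m\otimes\sigma).
\end{align}
A rate $R$ is achievable if there are codes with $\liminf\frac1n\log M\ge R$ whose average codewords $\bar\rho=\frac1M\sum_m\rho_m$ have energy at most $E$, and for which $P_e(\sigma_n)\to0$ under every jamming strategy. The supremum of achievable rates is $C$. We write $\Csep$ if the codewords must be separable, and $\CW$ if their Wigner functions must be nonnegative. Finally,
\begin{align}\label{eq:cbar}
\bar C:=g(\eta E+Q)-g(Q).
\end{align}
For $N_0=0$ this is the randomness-assisted capacity found in \cite[Theorem 2]{sn26}. For $N_0>0$ it has the same meaning, by Lemma~\ref{lem:data} and the converse given below.

\subsection{Quantum Optics}
\subsubsection*{Phase-Insensitive Gaussian Maps}
Let $\hat D(\xi)$, $\xi\in\mathbb C^n$, be the displacement operators, and let $\chi_\rho(\xi)=\tr\rho\hat D(\xi)$. The state $\cB(\rho\otimes\sigma)$ has characteristic function $\chi_\rho(\sqrt\eta\,\xi)\chi_\sigma(\sqrt{\eta'}\,\xi)$. For $\mu>0$ and $v\ge0$ we write $\omega=\Lambda_{\mu,v}(\rho)$ if $\omega$ is a state with
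\begin{align}\label{eq:Lambda}
\chi_\omega(\xi)=\chi_\rho(\sqrt\mu\,\xi)\,e^{-(v+(1-\mu)/2)|\xi|^2}.
\end{align}
For $v\ge(\mu-1)_+$ this defines a product of single-mode channels. For example, $\cG=\Lambda_{1,N_0}$ and
\begin{align}\label{eq:jamtoout}
\cN(S_a\otimes\sigma)=\Lambda_{\eta',\,\eta a+N_0}(\sigma).
\end{align}

\begin{lemma}\label{lem:energy}
If $\omega=\Lambda_{\mu,v}(\rho)$ on $n$ modes and $0<\theta<\min\{1,1/\mu\}$, then
\begin{align}\label{eq:gen}
\tr\omega(1-\theta)^{\hN}=\frac{1}{(1+v\theta)^{n}}\tr\rho\Big(1-\frac{\mu\theta}{1+v\theta}\Big)^{\hN}.
\end{align}
If $(\rho_n)$ has energy at most $E$ and $\omega_n=\Lambda_{\mu,v}(\rho_n)$, then $(\omega_n)$ has energy at most $\mu E+v$.
\end{lemma}
\begin{proof}
The operator $\theta^n(1-\theta)^{\hN}$ is a thermal state, so Parseval's identity gives
\begin{align*}
\tr\omega(1-\theta)^{\hN}=(\pi\theta)^{-n}\int\chi_\omega(\xi)e^{-(1/\theta-1/2)|\xi|^2}d^{2n}\xi .
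\end{align*}
Inserting \eqref{eq:Lambda} and substituting $\xi'=\sqrt\mu\,\xi$ yields \eqref{eq:gen}. For the second claim, every subsequence has a further subsequence along which $\hN/n$, measured on $\rho_n$, converges in law to some $X\le E$. Take $\theta=u/n$ with $u>0$ in \eqref{eq:gen}. By the continuity theorem for Laplace transforms, $\hN/n$ measured on $\omega_n$ converges in law to $\mu X+v$.
\end{proof}

\subsubsection*{Passive Linear Optics}
A matrix $U\in\mathrm U(l)$ acts on $l$ modes by a unitary $\hat U$ that commutes with $\hN$ and satisfies
\begin{align}\label{eq:cov}
\cB(\hat U\rho\hat U^\dagger\otimes\sigma)=\hat U\cB(\rho\otimes\hat U^\dagger\sigma\hat U)\hat U^\dagger .
\end{align}
The $p$-photon subspaces have dimension $\binom{p+l-1}{l-1}$ and carry inequivalent irreducible representations. Averaging a state over Haar-distributed $U$ therefore gives a mixture of the maximally mixed states $u_p$ on these subspaces, weighted by its photon number distribution. This average is used in \cite{leverrier,sn26}.

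\section{Entanglement Certification Procedure}\label{sec:procedure}
We construct probes whose entanglement the receiver can detect whenever the jammer is quiet with some fixed positive probability. Two variants are treated together. In the \emph{general variant} we put $\nu_*=\lambda$. In the \emph{Gaussian variant} we fix a squeezing magnitude $r>0$ and put $\nu_*=\lambda(1-e^{-2r})/2$. We begin with thermal jamming.

\begin{lemma}\label{lem:thermal}
For all $a,b\in[0,\nu_*)$ there are $s\ge1$ and a pure state $\psi$ on $s+s$ modes, of finite mean photon number, such that $\cB(\psi\otimes(S_a^{\otimes s}\otimes S_b^{\otimes s}))$ is entangled between its two halves. In the Gaussian variant, $\psi$ is the TMSV state with squeezing $r$.
\end{lemma}

For the general variant we combine the qubit projection of \cite{mele} with the link between distillation and entanglement annihilation in \cite{mhrw} and \cite[Lemma III.2]{cmw}. It was observed in \cite{filippov} that non-Gaussian entanglement can outlast Gaussian entanglement.

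\begin{proof}
Separable two-mode states satisfy $\mathrm{Var}(\hat x_A-\hat x_B)+\mathrm{Var}(\hat p_A+\hat p_B)\ge2$, where $[\hat x,\hat p]=i$ \cite{duan}. For a TMSV input, the output has the value $2\eta e^{-2r}+2\eta'(1+a+b)$. This is less than $2$ when $a+b<\lambda(1-e^{-2r})$, which proves the Gaussian variant.

Now let $a<\lambda$. The channel $\cB(\,\cdot\otimes S_a)$ is pure loss with transmissivity $\tau=\eta/G$, followed by a quantum-limited amplifier of gain $G=1+\eta'a$. Restrict its input, and project its output, to $\mathrm{span}\{|0\rangle,|1\rangle\}$. The resulting completely positive map $\Gamma_a$ satisfies
\begin{align*}
\langle1|\Gamma_a(|0\rangle\langle0|)|1\rangle&=(G-1)/G^2,\\
\langle0|\Gamma_a(|1\rangle\langle1|)|0\rangle&=(1-\tau)/G,\\
\langle0|\Gamma_a(|0\rangle\langle1|)|1\rangle&=\sqrt\tau/G^{3/2}.
\end{align*}
The partial transpose of its Choi matrix $\Xi$ has, on $|01\rangle$ and $|10\rangle$, the principal minor
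\begin{align}
\frac{(G-1)(1-\tau)-\tau}{G^3}=\frac{\eta'a-\eta}{G^3}<0 .
\end{align}
Thus $\Xi$ is proportional to an entangled two-qubit state, and every such state is distillable \cite{hhh}. A distillation protocol has product Kraus operators, one of which attains at least the average fidelity. Hence there are $s$ and linear maps $X_a,Y_a:(\mathbb C^2)^{\otimes s}\to\mathbb C^2$ such that $(X_a\otimes Y_a)\Xi^{\otimes s}(X_a\otimes Y_a)^\dagger$, once normalized, is as close as we wish to the Bell state $\Phi$. This operator is the Choi matrix of
\begin{align*}
\Gamma_a'(\rho)=Y_a\,\Gamma_a^{\otimes s}(X_a^{T}\rho\,\overline{X_a})\,Y_a^\dagger .
\end{align*}
So a positive multiple of $\Gamma'_a$ is close to the identity map.

Do the same for $b$. A positive multiple of $(\Gamma'_a\otimes\Gamma'_b)(\Phi)$ is then close to $\Phi$, and hence entangled. It arises by local filtering from the channel output for $|\psi\rangle\propto(X_a^T\otimes X_b^T)|\Phi\rangle$, so this output is entangled too. Adding vacuum modes makes the two halves equally long.
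\end{proof}

The next lemma removes the assumption that the jamming is thermal, and includes the receiver noise.

\begin{lemma}\label{lem:probe}
Let $0<\nu<\nu_*$ and $h_0>0$. There are integers $d$ and $J$, a constant $c>0$, pure $d$-mode states $\psi_1,\dots,\psi_J$ of finite mean photon number, and $d$-mode observables $W_1,\dots,W_J$ of norm at most $1$, such that:
\begin{enumerate}
\item[(a)] $\tr W_j\cN(\rho\otimes\sigma)\ge0$ for all $j$ and all separable $\rho,\sigma$.
\item[(b)] If a $d$-mode state $\sigma$ satisfies
\begin{align}
q(\sigma):=\tr\sigma\one[\hN\le d\nu]\ge h_0,
\end{align}
then $\tr W_j\cN(\psi_j\otimes\sigma)\le-c$ for some $j$.
\end{enumerate}
In the Gaussian variant, each $\psi_j$ is obtained by passive linear optics from one TMSV state with squeezing $r$ and vacuum.
\end{lemma}
\begin{proof}
Fix $\nu_1\in(\nu,\nu_*)$ and an integer $K\ge2$ with $(K-1)\nu_1\ge K\nu$.

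\emph{Step 1: thermal jamming.} Let $(a,b)\in[0,\nu_1]^2$, and take $\psi$ from Lemma~\ref{lem:thermal}. By the Hahn--Banach theorem there is an observable $W$ with $\|W\|\le1$ that has nonnegative expectation on all states separable between the two halves, and for which
\begin{align*}
w(a',b'):=\tr W\cB(\psi\otimes(S_{a'}^{\otimes s}\otimes S_{b'}^{\otimes s}))
\end{align*}
is negative at $(a,b)$. Compressing $W$ with a large photon number cutoff on each half preserves these properties, so we assume that $W$ is supported on bounded photon numbers.

Since $w$ is continuous, there are continuous compactly supported functions $F_A,F_B:[0,\infty)\to[0,1]$ such that
\begin{align*}
f(a',b'):=F_A(a')F_B(b')w(a',b')
\end{align*}
is nonpositive everywhere and negative near $(a,b)$. By compactness, finitely many such quadruples $(\psi,W,F_A,F_B)$, indexed by $i$, satisfy $\sum_if_i\le-c_0<0$ on $[0,\nu_1]^2$.

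\emph{Step 2: fixed photon numbers.} Take one quadruple and two groups $A,B$ of $l>s$ modes each. Place $\psi$ on the first $s$ modes of each group and vacuum on the rest, and call this state $\psi'$. Let $\hN_A$ and $\hN_B$ count the output photons in the last $l-s$ modes of the groups, and put
\begin{align*}
W'=W\otimes F_A\Big(\frac{\hN_A}{\eta'l}\Big)\otimes F_B\Big(\frac{\hN_B}{\eta'l}\Big).
\end{align*}
This observable is supported on bounded photon numbers. Its expectation is nonnegative on states separable between $A$ and $B$. We claim that, as $l\to\infty$,
\begin{align}\label{eq:unif}
\sup_{p,p'}\Big|\tr W'\cB(\psi'\otimes(u_p\otimes u_{p'}))-f\big(\tfrac pl,\tfrac{p'}l\big)\Big|\to0 .
\end{align}
It suffices to consider sequences with $(p/l,p'/l)\to(a,b)\in[0,\infty]^2$, where $F_A$, $F_B$ and $f$ are extended by zero.

In $u_p$, the expected fraction of photons in the first $s$ modes is $s/l$. The remaining photons meet the vacuum, and each reaches the output independently with probability $\eta'$. Hence $\hN_A/(\eta'l)\to a$ in probability, and likewise for $B$. We may therefore replace the last two factors of $W'$ by $F_A(a)F_B(b)$, at a cost of $o(1)$. This settles the case where $a$ or $b$ is infinite.

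Otherwise, consider the marginal of $u_p$ on the first $s$ modes. It is diagonal, and gives each Fock state with $j$ photons the weight
\begin{align*}
\binom{p-j+l-s-1}{l-s-1}\Big/\binom{p+l-1}{l-1}\to\frac{a^j}{(1+a)^{j+s}} .
\end{align*}
By Scheff\'e's lemma it converges to $S_a^{\otimes s}$ in trace norm. The same holds for $B$, and \eqref{eq:unif} follows.

\emph{Step 3: arbitrary jamming.} Split $d=Kl$ modes into $K$ groups of $l$ modes. For each quadruple $i$, each pair $A,B$ of groups and each $U\in\mathrm U(l)\times\mathrm U(l)$, consider the probe $\hat U\psi'\hat U^\dagger$ and the observable $\hat UW'\hat U^\dagger$. Extend them to the other groups by the vacuum and the identity. All these observables have nonnegative expectation on separable states.

Let $q(\sigma)\ge h_0$. Take the expectation of the observable on the output of $\cB$ for this probe and $\sigma$, and average it over $U$. By \eqref{eq:cov}, this amounts to setting $U=\one$ and replacing the marginal of $\sigma$ on $A,B$ by $\EE[u_{p_A}\otimes u_{p_B}]$. Here $p_A$ and $p_B$ are the random photon numbers of the groups in $\sigma$. By \eqref{eq:unif}, the sum of these averages over all $i$ and all pairs is at most
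\begin{align}\label{eq:sum}
-c_0\sum_{\{A,B\}}\PP(p_A\le l\nu_1,\ p_B\le l\nu_1)+o(1),
\end{align}
uniformly in $\sigma$. If the total photon number is at most $d\nu\le(K-1)l\nu_1$, then at least two groups hold at most $l\nu_1$ photons each. So \eqref{eq:sum} is at most $-c_0h_0/2$ for a large $l$, which we now fix.

Consequently, some choice of $i,A,B,U$ gives an expectation of at most $-2c_1$, where $c_1>0$ does not depend on $\sigma$. The probe is continuous in $U$ in trace norm. The observable is continuous in $U$ in operator norm, because $W'$ is supported on bounded photon numbers. Restricting $U$ to a finite net thus costs at most $c_1$. We obtain finitely many pairs $(\psi_j,W'_j)$ that satisfy (a) and (b), with $\cB$ and $c_1$ in place of $\cN$ and $c$.

\emph{Step 4: receiver noise.} On its two groups, $W'_j$ is a compact operator. The adjoint $\cG^\dagger$ is an average of conjugations by displacements, so it maps compact operators to compact operators. Their image is norm dense in the compact operators. Indeed, a trace-class operator $X$ that annihilates this image has $\cG(X)=0$, so $\chi_X=0$ and $X=0$.

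Choose self-adjoint $X_j$ on the two groups with $\|\cG^\dagger(X_j)-W'_j\|\le c_1/4$. Then the observables $X_j+c_1/4$ satisfy (a), and they satisfy (b) with the constant $c_1/2$. Dividing them by a common positive number gives the $W_j$.
\end{proof}

\section{Main Result and Proof}\label{sec:main}
The procedure of Section~\ref{sec:procedure} leads to the following theorem.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1)$, $E>0$ and $P,N_0\ge0$, and put $\lambda=\eta/(1-\eta)$. For the energy constraints and jamming strategies of Section~\ref{sec:model}, and with $\bar C>0$ given by \eqref{eq:cbar}, the following hold.
\begin{enumerate}
\item $C=\bar C$ if $P<\lambda(E+1)$, and $C=0$ otherwise.
\item $\CW=\bar C$ if $P<\lambda(E+\frac12)$, and $\CW=0$ otherwise. If $r>0$ and $P<\lambda(E+\frac12(1-e^{-2r}))$, then $\bar C$ is achieved with codewords prepared by passive linear optics from coherent states and TMSV states with squeezing $r$.
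\item $\Csep=0$ if $P\ge\lambda E+(\lambda-1)_+$, and $\Csep=\bar C$ if $P<\lambda E$.
\end{enumerate}
The same statements hold if the jammer is restricted to separable states.
\end{theorem}

\begin{remark}
For $\eta=\frac12$, $E=P=\alpha^2$ and $N_0=0$ we obtain
\begin{align*}
\Csep=0,\qquad C=g(\alpha^2)-g(\alpha^2/2),
\end{align*}
and TMSV states with any positive squeezing suffice. In comparison with \cite[Theorem 1]{source}, the negative statement now covers every separable code and every receiver. The positive statement holds against a far larger class of jammers, with an explicit rate, and persists with general codewords up to the sharp limit $P<\alpha^2+1$. The sender and receiver also use more general operations than in \cite{source}. Theorem~\ref{thm:three} in the Appendix treats the original equipment.
\end{remark}

\begin{remark}
For $N_0\ge1$, every output of $\cN$ is a mixture of coherent states. Entangled codewords are then still necessary and sufficient for $\lambda E+(\lambda-1)_+\le P<\lambda(E+1)$, although no entanglement reaches the receiver.
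\end{remark}

\begin{remark}
Some limit on the jammer's entanglement is needed. If it may entangle all $n$ modes, the third attack below blocks every code for $P\ge\lambda E+(\lambda-1)_+$. We do not treat ranges of entanglement between $n/\log n$ and $n$. We also do not determine $\Csep$ between the two bounds in statement~3, which coincide for $\eta\le\frac12$.
\end{remark}

We prepare the proof by describing the attacks, a fact about nearly orthogonal vectors, a decoder for the data, and the code.

\subsubsection*{Symmetrizing Attacks}
We follow the classical argument \cite{bbt,cn91}. Suppose that $\Lambda_{\lambda,v}(\rho_m)$ is a separable state for every codeword. By Lemma~\ref{lem:energy}, the states $\sigma_n=\Lambda_{\lambda,v}(\bar\rho)$ form a jamming strategy whenever $P\ge\lambda E+v$. The characteristic function of
\begin{align*}
\omega_{m,m'}=\cN(\rho_m\otimes\Lambda_{\lambda,v}(\rho_{m'}))
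\end{align*}
is $\chi_{\rho_m}(\sqrt\eta\,\xi)\chi_{\rho_{m'}}(\sqrt\eta\,\xi)$ times a fixed Gaussian. Thus $\omega_{m,m'}=\omega_{m',m}$, and
\begin{align}\label{eq:symm}
1-P_e(\sigma_n)&=\frac1{2M^2}\sum_{m,m'}\tr(D_m+D_{m'})\omega_{m,m'}\nonumber\\
&\le\frac12+\frac1{2M}.
\end{align}
So no positive rate is achievable. The separability assumption holds in three cases.
\begin{enumerate}
\item Arbitrary codewords and $v=\lambda$. Here $\Lambda_{\lambda,v}$ is heterodyne detection with outcome $\zeta$, followed by preparation of the coherent state $|\sqrt\lambda\zeta\rangle$.
\item Nonnegative Wigner functions and $v=\lambda/2$. The jammer draws $\zeta$ from the Wigner function and prepares $|\sqrt\lambda\zeta\rangle$.
\item Separable codewords and $v=(\lambda-1)_+$. Here $\Lambda_{\lambda,v}$ is a product of single-mode channels.
\end{enumerate}

\subsubsection*{Nearly Orthogonal Vectors}
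On $\mathbb R^T$ we use the inner product $\langle x,y\rangle=\frac1T\sum_tx(t)y(t)$.

\begin{lemma}\label{lem:bessel}
Let $f,v_1,v_2,\dots$ have norm at most $1$, and let $|\langle v_k,v_{k'}\rangle|\le\delta^2/2$ for $k\ne k'$. Then $|\langle v_k,f\rangle|>\delta$ holds for at most $2/\delta^2$ indices $k$.
\end{lemma}
\begin{proof}
For $L$ such indices and suitable signs, $(L\delta)^2\le\|\sum\pm v_k\|^2\le L+L^2\delta^2/2$.
\end{proof}

\subsubsection*{Decoding the Data}
The next lemma is a version of the direct part of \cite[Theorem 2]{sn26}. We include a proof because we need independent Gaussian codewords.

\begin{lemma}\label{lem:data}
Let $E'>0$, $Q'\ge0$ and $R<g(E'+Q')-g(Q')$. Let $\xi_1,\dots,\xi_M\in\mathbb C^n$, with $M\le e^{nR}$, have independent circular Gaussian entries of variance $E'$. There is a POVM $(D_m)$, depending only on these vectors, such that
\begin{align*}
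\EE\tr(\one-D_m)\hat D(\xi_m)\omega_n\hat D(\xi_m)^\dagger\to0
\end{align*}
uniformly in $m$, for every sequence $(\omega_n)$ of energy at most $Q'$.
\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,E')$ with $R<g(E'+Q'+\epsilon)-g(Q'+2\epsilon)$. Put $p_0=\lfloor n(E'+Q'+\epsilon)\rfloor$, $p_1=\lceil n(E'-\epsilon)\rceil$ and $\Pi=\one[\hN\le p_0]$. Let $\Pi_m$ project onto the states with at least $p_1$ photons in the collective mode along $\xi_m$. These projectors commute with $\hN$. Let $(D_m)$ be the square-root measurement of the projectors $\Pi\Pi_m$, with the unused part of the identity shared equally among the outcomes. The Hayashi--Nagaoka inequality \cite[Lemma 2]{hn} gives
\begin{align}\label{eq:hn}
\one-D_m\le(\one-\Pi)+2(\one-\Pi_m)+4\sum_{m'\ne m}\Pi\Pi_{m'} .
\end{align}

The received state averages to $\Lambda_{1,E'}(\omega_n)$. By Lemma~\ref{lem:energy}, the first term of \eqref{eq:hn} contributes $o(1)$.

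For the second term we may assume that $\omega_n$ is supported on at most $n(Q'+\epsilon)$ photons, since this changes it by $o(1)$ in trace norm. Average over the direction of $\xi_m$. The mode along $\xi_m$ is then in a state of mean photon number at most $Q'+\epsilon$, displaced by $|\xi_m|$. Cutting off the undisplaced state at $L$ photons changes it by $O(L^{-1/2})$ in trace norm. After the cutoff, the photon number of the displaced state differs from $|\xi_m|^2$ by $O_L(|\xi_m|+1)$ in root mean square. Since $|\xi_m|^2/n\to E'$ in probability and $L$ is arbitrary, the second term contributes $o(1)$.

For the third term, Schur's lemma gives $\EE\Pi_{m'}=\varphi(\hN)$. Here $\varphi(p)=0$ for $p<p_1$, and otherwise
\begin{align*}
\varphi(p)=\frac{\binom{p-p_1+n-1}{n-1}}{\binom{p+n-1}{n-1}}=\prod_{i=0}^{p_1-1}\frac{p-i}{p+n-1-i}.
\end{align*}
This function is nondecreasing, and $\xi_{m'}$ is independent of the received state. So the third term contributes at most $4M\varphi(p_0)$. By Stirling's formula, $\frac1n\log\varphi(p_0)\to g(Q'+2\epsilon)-g(E'+Q'+\epsilon)<-R$.
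\end{proof}

\subsubsection*{The Code}
Assume $P<\lambda E+\nu_*$, in either variant, and let $0<R<\bar C$. We choose the constants in the following order.

First take $\nu\in(0,\nu_*)$ with $P<\lambda E+\nu$, and put
\begin{align}
H=\eta E+N_0+\eta'\nu,\qquad\delta=(H-Q)/12>0 .
\end{align}
Next take $h\in(0,\frac13)$ so small that $3hH\le\delta$ and, with $\kappa=1-3h$,
\begin{align}\label{eq:rate}
R<\kappa\,[\,g(\eta E+Q/\kappa)-g(Q/\kappa)\,].
\end{align}
Lemma~\ref{lem:probe} with $h_0=3h\delta/(\eta'\nu)$ provides $d,J,c$ and the pairs $(\psi_j,W_j)$. Take $\epsilon>0$ such that
\begin{align}\label{eq:eps}
J\epsilon\le\min\{h,c/8\},\qquad\epsilon\sum_{j=1}^J\tr\psi_j\hN\le hdE .
\end{align}

We add the pair $\psi_0=S_0^{\otimes d}$ and $W_0=(\one-(1-\theta)^{\hN})/(\theta d)\ge0$. This observable is a bounded substitute for the photon number per mode. By \eqref{eq:jamtoout} and \eqref{eq:gen}, we have $\tr W_0\cN(S_a\otimes\sigma)=\tr\sigma\,\phi_{\eta a+N_0}(\hN)$, where
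\begin{align*}
\phi_v(x)=\frac1{\theta d}\Big[1-(1+v\theta)^{-d}\Big(1-\frac{\eta'\theta}{1+v\theta}\Big)^x\Big].
\end{align*}
The function $\phi_v$ is increasing, tends to $v+\eta'x/d$ as $\theta\to0$, and satisfies
\begin{align}\label{eq:upper}
\phi_v(x)\le\min\{v+\eta'x/d,\ 1/(\theta d)\}
\end{align}
for integers $x\ge0$. Fix $\theta\in(0,1)$ so small that $\phi_{\eta E+N_0}$ is within $\delta$ of its limit at $x=0$ and at $x=d\nu$. Then every $d$-mode state $\sigma$ satisfies
\begin{align}\label{eq:lower}
\tr W_0\cN(S_E\otimes\sigma)\ge H-\delta-\eta'\nu\,q(\sigma).
\end{align}

\emph{Blocks and keys.} Let $T=\lfloor n/d\rfloor$. Block $t\in\{1,\dots,T\}$ consists of the modes $t,t+T,\dots,t+(d-1)T$. Leftover modes carry the vacuum. There are $n^2$ keys, and each key assigns to every block a type in $\{*,0,1,\dots,J\}$. Let $\mathbf T_{k,j}$ be the set of blocks of type $j$ under key $k$. Put $\pi_0=h$, $\pi_1=\dots=\pi_J=\epsilon$ and $\pi_*=1-h-J\epsilon$. We fix a public assignment such that, for all $k\neq k'$ and all types $j,j'$,
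\begin{align}\label{eq:design}
\begin{split}
\big||\mathbf T_{k,j}|/T-\pi_j\big|&\le n^{-1/3},\\
\big||\mathbf T_{k,j}\cap\mathbf T_{k',j'}|/T-\pi_j\pi_{j'}\big|&\le n^{-1/3}.
\end{split}
\end{align}
Such an assignment exists for large $n$: draw the types independently from $\pi$, and apply Hoeffding's inequality and a union bound.

\emph{Encoding.} For each key, draw an independent codebook of $M=\lceil e^{nR}\rceil$ vectors in $\mathbb C^n$, with independent circular Gaussian entries of variance $E$. To send $m$, the sender picks a key $k$ uniformly and privately. On blocks of type $j\in\{0,\dots,J\}$ he sends $\psi_j$. On blocks of type $*$ he sends the coherent states given by the $m$-th vector of codebook $k$.

\emph{Decoding.} The receiver treats the blocks independently. For each $j\in\{0,\dots,J\}$, he measures $W_j$ on a block with probability $h/(J+1)$. With the remaining probability $1-h$ he stores it. Let $Y_{t,j}$ be $(J+1)/h$ times the outcome if $W_j$ was measured on block $t$, and zero otherwise. Let $\bar Y_{k,j}$ be the average of $Y_{t,j}$ over $t\in\mathbf T_{k,j}$. A key $k$ passes
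\begin{itemize}
\item the \emph{energy test} if $\bar Y_{k,0}\le Q+3\delta$;
\item the \emph{entanglement test} if $\bar Y_{k,j}\le-c/2$ for some $j\ge1$.
\end{itemize}
If exactly one key passes the energy test, the receiver selects it. Otherwise he selects a key that passes the entanglement test. He then takes the first $\lfloor\kappa n\rfloor$ stored modes that have type $*$ under the selected key. To them he applies the decoder of Lemma~\ref{lem:data}, with $E'=\eta E$ and $Q'=Q/\kappa$, for the corresponding entries of that key's codebook multiplied by $\sqrt\eta$. If one of these steps is impossible, we count an error.

\begin{lemma}\label{lem:key}
Under every jamming strategy, the probability that the receiver does not select the sender's key, averaged over the key and the codebooks, tends to zero.
\end{lemma}
\begin{proof}
By \eqref{eq:energy} there are $\epsilon_n\to0$ with $\tr\sigma_n\one[\hN>n(P+\epsilon_n)]\le\epsilon_n^2$. By Markov's inequality, this probability is at most $\epsilon_n$ for all components of the mixture $\sigma_n$ outside a set of weight $\epsilon_n$. The error is affine in $\sigma_n$. Choosing for each $n$ a nearly worst one among the remaining components, we may assume that $\sigma_n$ itself factorizes over intervals of length at most $L_n$.

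Let $\sigma^{(t)}$ be the marginal on block $t$, and let $\bar\sigma=\frac1T\sum_t\sigma^{(t)}$. For large $n$ we have $T>L_n$, so every $\sigma^{(t)}$ is a product of single-mode states. Put $\delta'=\min\{\delta,c/8\}$.

\emph{Concentration.} Fix the sender's key $k$. The tests do not use the codebooks. After averaging over them, the transmitted state is a product over the blocks, equal to $S_E^{\otimes d}$ on blocks of type $*$. Join two blocks if they meet a common interval. This is a dependency graph for the bounded variables $Y_{t,j}$, and its degree is at most $dL_n$.

By Janson's inequality \cite[Theorem 2.1]{janson}, a sum of at most $T$ variables bounded by $B$, with a dependency graph of degree $\Delta$, deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/(2B^2T(\Delta+1)))$. With a union bound we get
\begin{align}\label{eq:conc}
|\bar Y_{k',j}-\EE\bar Y_{k',j}|\le\delta'\quad\text{for all }k',j,
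\end{align}
except with probability $O(n^2)e^{-\Omega(n/L_n)}=o(1)$. We assume \eqref{eq:conc} from now on.

\emph{Typical keys.} For fixed $j$, the vectors $v_k=\one_{\mathbf T_{k,j}}-\pi_j$ have pairwise inner products $O(n^{-1/3})$ by \eqref{eq:design}. Apply Lemma~\ref{lem:bessel} to them and to a fixed multiple of the bounded function $t\mapsto\tr W_j\cN(\psi_j\otimes\sigma^{(t)})$. For all but $O(1)$ values of the sender's key $k$, we obtain
\begin{align}\label{eq:typ}
|\EE\bar Y_{k,j}-\tr W_j\cN(\psi_j\otimes\bar\sigma)|\le\delta',\quad 0\le j\le J.
\end{align}
The exceptional keys have probability $O(n^{-2})$, so we assume \eqref{eq:typ} as well. We now prove three claims for large $n$.

\emph{(i) The true key passes the energy test.} Let $p_t$ be the jammer's random photon number in block $t$. Then $\tr W_0\cN(\psi_0\otimes\bar\sigma)=\EE\frac1T\sum_t\phi_{N_0}(p_t)$. By \eqref{eq:upper} and the jammer's energy constraint, this is at most $Q+o(1)$. Together with \eqref{eq:conc} and \eqref{eq:typ}, this gives $\bar Y_{k,0}\le Q+3\delta$.

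\emph{(ii) No key $k'\ne k$ passes the entanglement test.} Let $j\ge1$. By \eqref{eq:eps} and \eqref{eq:design}, the sender transmits one of $\psi_1,\dots,\psi_J$ on at most a fraction $c/4$ of $\mathbf T_{k',j}$. On these blocks $\EE Y_{t,j}\ge-1$. On the others both inputs are separable, so $\EE Y_{t,j}\ge0$ by Lemma~\ref{lem:probe}(a). Hence $\bar Y_{k',j}\ge-c/4-\delta'>-c/2$.

\emph{(iii) If some $k'\ne k$ passes the energy test, then $k$ passes the entanglement test.} At least a fraction $1-3h$ of $\mathbf T_{k',0}$ has type $*$ under $k$. Let $\bar q$ be the average of $q(\sigma^{(t)})$ over $\mathbf T_{k',0}$. From \eqref{eq:conc}, \eqref{eq:lower} and $W_0\ge0$ we get
\begin{align*}
Q+4\delta\ge\EE\bar Y_{k',0}&\ge(1-3h)(H-\delta)-\eta'\nu\bar q\\
&\ge H-2\delta-\eta'\nu\bar q .
\end{align*}
Since $H-Q=12\delta$, it follows that $\bar q\ge6\delta/(\eta'\nu)$. Also $|\mathbf T_{k',0}|\ge hT/2$, so $q(\bar\sigma)\ge h\bar q/2\ge h_0$. By Lemma~\ref{lem:probe}(b), \eqref{eq:conc} and \eqref{eq:typ}, some $j\ge1$ has $\bar Y_{k,j}\le-c+2\delta'<-c/2$.

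If no false key passes the energy test, the receiver selects $k$ by (i). Otherwise at least two keys pass it, and he selects $k$ by (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Converse.} The three cases listed after \eqref{eq:symm} give the three statements of zero capacity. For the bound $C\le\bar C$, let the jammer send $S_P^{\otimes n}$. Cutting off the codewords at $n(E+\epsilon')$ photons changes the average error by $o(1)$, by \eqref{eq:energy} and the gentle measurement lemma. The sender now faces the memoryless channel $\Lambda_{\eta,Q}$. Its capacity at mean input energy $E+\epsilon'$ is $g(\eta(E+\epsilon')+Q)-g(Q)$ \cite{ggch}, and we let $\epsilon'\to0$. All these attacks use separable states.

\emph{Error of the random code.} Let $P<\lambda E+\nu_*$, and use the code above with a fixed jamming strategy. The receiver fails to output $(k,m)$ only if he misses the key or if the data decoder of the true key fails. These events concern measurements on different modes, so the union bound applies. The first has vanishing probability by Lemma~\ref{lem:key}.

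For the second, note that $(1-2h)(1-h)>\kappa$, so enough modes are stored with probability tending to one. Condition on $k$ and on the set $\mathbf I$ of modes used for decoding, both of which are independent of the codebooks. The received state on $\mathbf I$ is $\cN(S_0\otimes\sigma_{\mathbf I})$, displaced by $\sqrt\eta$ times the codeword. For every choice of the sets $\mathbf I$, the undisplaced states have energy at most $Q/\kappa$ by Lemma~\ref{lem:energy}. By \eqref{eq:rate} and Lemma~\ref{lem:data}, applied to the worst $\mathbf I$ for each $n$, the second event also has vanishing probability. Both bounds are uniform in $m$.

\emph{Fixing the codebooks.} We use the operator form of the elimination technique \cite{elimination}, as in \cite{bdnw,sn26}. The probability of not recovering $(k,m)$ equals $\tr\sigma_nF_{k,m}$, where $0\le F_{k,m}\le\one$ depends only on codebook $k$. The projector $\Pi'=\one[\hN\le n(P+1)]$ has rank $e^{O(n)}$.

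By \cite[Theorem 1.3]{tropp}, the average of $L$ independent centered Hermitian matrices of dimension $D$ and norm at most $1$ has norm above $u$ with probability at most $2De^{-Lu^2/8}$. Therefore
\begin{align*}
\Big\|\frac1{n^2}\sum_k\Pi'(F_{k,m}-\EE F_{k,m})\Pi'\Big\|\le n^{-1/4}
\end{align*}
holds for all $m$, except with probability $e^{O(n)-n^{3/2}/8}$. Every jamming strategy satisfies $\|\sigma_n-\Pi'\sigma_n\Pi'\|_1\to0$. For codebooks that obey the displayed bound, the error thus tends to zero under every strategy, uniformly in $m$.

By \eqref{eq:eps} and the law of large numbers, the transmitted state averaged over the codebooks has energy at most $E$. By Markov's inequality, used as at the start of the proof of Lemma~\ref{lem:key}, we can choose codebooks that obey the displayed bound and whose average codewords have energy at most $E$. Hence every $R<\bar C$ is achievable when $P<\lambda E+\nu_*$. Regarding $(k,m)$ as the message makes all codewords pure.

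\emph{The three statements.} The general variant proves statement~1. In the Gaussian variant the pure codewords are Gaussian states of the form described in statement~2, and letting $r\to\infty$ completes the proof of that statement.

Finally, let $P<\lambda E$. Use the same code with $\nu=0$, $d=1$, $J=0$ and $\delta'=\delta$, omitting the entanglement test. The computation in (iii) gives $\EE\bar Y_{k',0}\ge H-2\delta>Q+4\delta$ for $k'\ne k$, so only the true key passes the energy test. The codewords are products of coherent states, which completes statement~3.
\end{proof}

\appendix
We return to the equipment of \cite{source}. The sender has the letters $|\alpha\rangle$ and $|-\alpha\rangle$, with $\alpha>0$, and a third letter that emits a mode and afterwards gives him a classical record $Z$. We assume that $Z$ and the position quadrature $X$ of the emitted mode are centered, jointly Gaussian and positively correlated. This holds for a TMSV state with any squeezing $r>0$ and homodyne detection of the retained half. It also holds for a Gaussian-modulated laser, in line with \cite[Remark 4]{ns26}. The sender may use private randomness and past records. The receiver keeps only the sign $Y\in\{\pm1\}$ of the position quadrature of each output.

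\begin{theorem}\label{thm:three}
Let $\eta\in(0,1)$ and $N_0\ge0$. Let the jammer choose, for each use, a state from a nonempty set $\mathbf S$ of single-mode states with uniformly bounded mean photon number. Then the capacity of this setup without shared randomness is positive and equals the randomness-assisted capacity of the three-letter AVC.
\end{theorem}

This contains the positive part of \cite[Theorem 1]{source}. The proof there treats the effective channel as a binary symmetric channel with crossover probability $\frac12$ when the receiver's correlated bit is constant \cite[eq.~(39)]{source}. In that case, however, the output distribution still depends on the jammer's letter. We therefore use a different argument.

\begin{proof}
We have $Y=\mathrm{sgn}(\sqrt\eta X+X')$, where $X'$ is independent of the sender's variables and has uniformly bounded second moment. By Chebyshev's inequality, there is $\beta>0$ such that the following hold uniformly over $\mathbf S$.
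\begin{itemize}
\item For the letter $|x\alpha\rangle$ with $x=\pm1$, we have $\EE Y=ax+b$. Here $a\in[\beta,1]$ and $b\in[-1,1]$ depend on the jammer's state.
\item For the third letter, $\PP(Y=1)\le1-\beta$ and $\PP(Y=-1\mid Z>z)\le\epsilon(z)$, where $\epsilon(z)\to0$ as $z\to\infty$.
\end{itemize}

The randomness-assisted capacity is the infimum of the Shannon capacities over mixtures of jammer states \cite{bbt}. It is positive by the first property. It remains an upper bound when records are used: against a memoryless jammer, each output is independent of the message and of earlier outputs, given the current letter.

For achievability it suffices to convey a uniform key $k\in\{1,\dots,n^2\}$ in $o(n)$ uses with arbitrarily small error \cite{elimination}. For infinite $\mathbf S$, this reduction is applied to an $n^{-2}$-net of the transition probabilities. The net leaves $e^{O(n\log n)}$ jamming sequences and changes error probabilities by $O(1/n)$.

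The sender first uses the third letter $n_1$ times. Let $\mathbf I$ consist of the first $l$ positions with $Z>z$. The numbers $l,z,n_1$ do not depend on $n$. He then sends the index $i=(k,\mathbf I)$ with the first two letters, as a word $x_i\in\{\pm1\}^{T}$ of length $T=\lceil\sqrt n\rceil$. Put $\delta=\beta/8$ and $L=2/\delta^2$. By a random choice we can ensure that the entrywise product of any two or four words with distinct indices has an average of modulus at most $\delta^2/2$. The receiver lists all $i'$ with $\langle Y,x_{i'}\rangle\ge\beta/2$ in this second phase.

Fix the jamming sequence, and with it the vectors $a,b\in\mathbb R^T$. Then
\begin{align*}
\EE\langle Y,x_{i'}\rangle=\langle a,x_ix_{i'}\rangle+\langle b,x_{i'}\rangle .
\end{align*}
By Lemma~\ref{lem:bessel}, the set $\mathbf L$ of indices $i'$ with $|\langle b,x_{i'}\rangle|>\delta$ has at most $L$ elements. Likewise, at most $L$ unordered pairs of distinct indices satisfy $|\langle a,x_ix_{i'}\rangle|>\delta$. With probability at least $1-3L/n^2$, the true index lies neither in $\mathbf L$ nor in one of these pairs. By Hoeffding's inequality, all the numbers $\langle Y,x_{i'}\rangle$ are within $\delta$ of their means with probability $1-o(1)$. In that case the list contains the true index, and its other entries lie in the fixed set $\mathbf L$.

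The receiver accepts a listed index $(k',\mathbf I')$ if all first-phase outputs on $\mathbf I'$ equal $1$. The true index is rejected with probability at most $l\epsilon(z)$. A fixed element of $\mathbf L$ is accepted with probability at most $(1-\beta)^l$. The error is therefore at most
\begin{align*}
L(1-\beta)^l+l\epsilon(z)+\PP(\text{fewer than $l$ records exceed }z)+o(1).
\end{align*}
Choosing first $l$, then $z$, and then $n_1$ large makes this arbitrarily small.
\end{proof}

\end{document}
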